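\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}

\newcommand{\KL}{K{\L}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\LH}{L_{\mathrm{H}}}
\newcommand{\Lg}{L_{\mathrm{g}}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Adaptive Cubic Regularization with Momentum}
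\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Ng introduced an adaptive cubic regularization method with momentum (ARCm) and gave its convergence rates under the Kurdyka--{\L}ojasiewicz (\KL) property with parameter $\theta\in(0,1)$. We give a short proof that uses neither a recursion for tail sums nor an error bound. One scalar inequality yields the convergence of the iterates together with the sub-linear and linear rates. One Taylor expansion yields quadratic convergence for $\theta\in(\frac13,\frac12]$, which contains the order $2\theta/(1-\theta)$ stated by Gao and Ng. For $\theta>\frac12$ the method terminates. The quadratic rate needs a mild condition at the limit, satisfied for example by every three times differentiable objective. A counterexample shows that the original statement is false without an additional condition.
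\end{abstract}

\section{Introduction}

We consider the smooth, possibly non-convex problem
\begin{equation}
\min_{\bx\in\mathbb{R}^d} f(\bx).
\end{equation}
The cubic regularization method (CR) of Griewank \cite{Gri} and of Nesterov and Polyak \cite{NP} seeks a second-order critical point, that is, a point with zero gradient and positive semidefinite Hessian. Its step at $\bx_k$ minimizes the model
\begin{equation}\label{model}
m_k(\bs)=f(\bx_k)+\nabla f(\bx_k)^\top\bs+\tfrac12\bs^\top\nabla^2f(\bx_k)\bs+\tfrac{\sigma_k}{6}\|\bs\|^3 .
\end{equation}
Cartis et al.\ \cite{CGT} adapted $\sigma_k$ to the observed decrease, and Wang et al.\ \cite{WZLL} added momentum. Gao and Ng \cite{GN} combined the two in ARCm. Their main result is a local convergence theorem \cite[Section~2.2]{GN}, built on a global $\cO(T^{-1/3})$ bound. It asserts that, under the \KL{} property, the iterates converge at the rate $j^{-2\theta/(1-3\theta)}$ if $\theta<\frac13$, linearly if $\theta=\frac13$, and with order $2\theta/(1-\theta)$ if $\theta>\frac13$.

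Their proof follows Zhou et al.\ \cite{ZWL} and Attouch and Bolte \cite{AB}. Finite length comes from H\"older's inequality and an argument by contradiction. The two slower rates come from a recursion for the tail sums of the step lengths, which is derived by one case distinction and solved by another. The super-linear rate rests on two imported results, an error bound \cite[Proposition~1]{ZWL} and a bound on the step by the distance to the second-order critical points \cite[Lemma~1]{YZS}.

This paper removes all of these ingredients. The results are organized as follows.
\begin{itemize}
\item We derive three estimates for a successful step, which give the global rate at once (Theorem~\ref{thm:global}). The only result quoted without proof is the optimality condition for \eqref{model}.
\item We obtain convergence and the rates for $\theta\le\frac13$ from a single inequality for the function values (Lemma~\ref{lem:key}).
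\item We prove finite termination for $\theta>\frac12$ and quadratic convergence for $\theta\in(\frac13,\frac12]$ (Theorem~\ref{thm:local}). The latter requires that $f$ be three times differentiable at the limit, or that the limit be a local minimizer, or that the \KL{} inequality be two-sided.
\item This last requirement does not appear in \cite{GN}, but it cannot simply be dropped: the order claimed there fails for $\theta=\frac12$ (Proposition~\ref{prop:counter}).
\end{itemize}

We now compare with the closest shorter analyses. Qian and Pan \cite{QP} treat general higher-order descent sequences, and Lewis and Tian \cite{LT} give a concise treatment of first-order methods. Both use an inequality coupling two consecutive steps and then solve a separate implicit recursion. For cubic steps, \cite{QP} reaches the smaller order $2/(3(1-\theta))$. Higher orders are obtained in \cite{YZS,LMZ,LMS} through error bounds, and in \cite{RB} through the Morse--Bott structure near local minimizers with $\theta=\frac12$. Our proof differs in two places. Firstly, we move the \KL{} estimate from the end of a step to its beginning, after which both the length and the rate telescope. Secondly, we bound the step directly by the gradient, without studying the set of critical points.

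The remaining devices are known. Telescoping a power of the value gap goes back to {\L}ojasiewicz; see \cite{AMA}. Rates for iterates are deduced from rates for values in \cite{FGP,LT}. The behavior of $f$ along the kernel of its Hessian is central to \cite{AG,Fee,RB}, and the degeneracy of the range $\theta>\frac12$ is studied in \cite{BMMN}.

\section{The ARCm Algorithm}

\begin{algo}[ARCm \cite{GN}]\label{alg}
Fix $\bx_0$, $\bv_{-1}=\bm0$, $\gamma_1>1\ge\gamma_2>\gamma_3>0$, $1>\eta_2>\eta_1>0$, $\sigma_0>\sigma_{\min}>0$, $\tau\in(0,1)$ and $\alpha_1,\alpha_2>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Take a global minimizer $\bs_k$ of $m_k$ and set
$\rho_k=\dfrac{f(\bx_k)-f(\bx_k+\bs_k)}{f(\bx_k)-m_k(\bs_k)}$.
\item If $\rho_k>\eta_1$, the iteration is \emph{successful}. Set $\bv_k=\beta_k\bv_{k-1}+\bs_k$ and $\bx_{k+1}=\bx_k+\bv_k$, with any $\beta_k$ such that
\[
0\le\beta_k\le\min\{\tau,\alpha_1\|\bs_k\|,\alpha_2\|\bs_k\|^2\},\qquad f(\bx_{k+1})\le f(\bx_k+\bs_k).
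\]
Set $\sigma_{k+1}=\max\{\sigma_{\min},\gamma\sigma_k\}$, where $\gamma=\gamma_3$ if $\rho_k>\eta_2$ and $\gamma=\gamma_2$ otherwise.
\item If $\rho_k\le\eta_1$, set $\bx_{k+1}=\bx_k$, $\bv_k=\bv_{k-1}$ and $\sigma_{k+1}=\gamma_1\sigma_k$.
\end{enumerate}
\end{algo}

We put $\rho_k=1$ if $\bs_k=\bm0$. The pseudocode in \cite{GN} omits the floor $\sigma_{\min}$ in the $\gamma_2$ branch, but the proofs there use $\sigma_k\ge\sigma_{\min}$ throughout, so we have written it in. All norms are Euclidean or spectral.

\subsection{Global Convergence}

This subsection condenses the standard arguments of \cite{NP,CGT,GN}.

\begin{assumption}\label{as:smooth}
The function $f$ is twice differentiable and $f^*=\inf f>-\infty$. On a closed convex set $\mathcal F$ containing $\mathcal L=\{\bx:f(\bx)\le f(\bx_0)\}$, we have $\|\nabla^2f\|\le\kappa_{\mathrm H}$, the gradient is $\Lg$-Lipschitz, and the Hessian is $\LH$-Lipschitz.
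\end{assumption}

Thus, for a displacement $\bs$ within $\mathcal F$, the second-order Taylor expansion of $f$ has error at most $\LH\|\bs\|^3/6$, and the first-order expansion of $\nabla f$ has error at most $\LH\|\bs\|^2/2$.

\begin{proposition}[{\cite[(2.5) and Proposition~1]{NP}}]\label{prop:opt}
If $\bs_k$ is a global minimizer of $m_k$, then $B_k=\nabla^2f(\bx_k)+\frac12\sigma_k\|\bs_k\|I$ satisfies $B_k\bs_k=-\nabla f(\bx_k)$ and $B_k\succeq0$.
\end{proposition}

Substituting into \eqref{model} gives, for $t\in[0,1]$,
\begin{equation}\label{decrease}
m_k(t\bs_k)-f(\bx_k)=-\Big(t-\frac{t^2}{2}\Big)\bs_k^\top B_k\bs_k-\Big(\frac{t^2}{4}-\frac{t^3}{6}\Big)\sigma_k\|\bs_k\|^3\le-\frac{t^2}{12}\sigma_k\|\bs_k\|^3 .
\end{equation}
In particular $f(\bx_k)$ is non-increasing. Define
\[
\sigma_{\max}=\max\{\gamma_1\LH,\sigma_0\},\qquad N=\big\lceil\log_{\gamma_1}(\sigma_{\max}/\sigma_{\min})\big\rceil .
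\]
These are the constants of \cite{GN}, except that we specify the base of the logarithm and include $\sigma_0$ in $\sigma_{\max}$, as is needed at $k=0$.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:smooth}, $\sigma_k\le\sigma_{\max}$ for all $k$, and any $N$ consecutive iterations contain a successful one.
\end{lemma}

\begin{proof}
Let $\sigma_k\ge\LH$ and $\bs_k\ne\bm0$. By \eqref{decrease}, $f(\bx_k+t\bs_k)=m_k(t\bs_k)+o(t^2)<f(\bx_k)$ for small $t>0$. As long as the segment stays in $\mathcal L$ and $0<t\le1$, Taylor's bound gives $f(\bx_k+t\bs_k)\le m_k(t\bs_k)<f(\bx_k)$. So the segment cannot leave $\mathcal L$, and $t=1$ gives $\rho_k\ge1$.

Hence $\sigma_k$ increases only when $\sigma_k<\LH$, which proves the first claim. After $N-1$ consecutive failures we have $\sigma_k\ge\gamma_1^{N-1}\sigma_{\min}\ge\LH$, which proves the second.
\end{proof}

Let $k_0<k_1<\cdots$ be the successful indices, and write
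\[
\bu_j=\bx_{k_j},\qquad r_j=\|\bs_{k_j}\|,\qquad\text{so that}\quad \bu_{j+1}=\bx_{k_j+1}.
\]
Put $a=\eta_1\sigma_{\min}/12$, $D=((f(\bx_0)-f^*)/a)^{1/3}$ and $V=D/(1-\tau)$. The optimality measure of \cite{GN} is
\[
\mu(\bx)=\max\Big\{\sqrt{\|\nabla f(\bx)\|/c_1},\ -\lambda_{\min}(\nabla^2f(\bx))/c_2\Big\},
\]
where $c_1=\frac12(\sigma_{\max}+\LH)+\alpha_2\Lg V$ and $c_2=\frac12\sigma_{\max}+\LH(1+\alpha_1V)$.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:smooth}, $\sum_jr_j^3\le D^3$, and for every $j$,
\begin{equation}\label{three}
f(\bu_j)-f(\bu_{j+1})\ge ar_j^3,\qquad
\|\bu_{j+1}-\bu_j\|\le(1+\alpha_1V)r_j,\qquad
\mu(\bu_{j+1})\le r_j .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{decrease} and Step~2. Summing it gives $\sum_jr_j^3\le D^3$. Thus $r_j\le D$, and $\|\bv_k\|\le V$ by induction. The point $\by=\bu_j+\bs_{k_j}$ lies in $\mathcal L$ and satisfies $\|\bu_{j+1}-\by\|\le V\min\{\alpha_1r_j,\alpha_2r_j^2\}$, which gives the second inequality. Finally, Proposition~\ref{prop:opt} yields $\|\nabla f(\by)\|\le\frac12(\sigma_{\max}+\LH)r_j^2$ and $\nabla^2f(\bu_j)\succeq-\frac12\sigma_{\max}r_jI$. Passing to $\bu_{j+1}$ with the two Lipschitz bounds gives the third.
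\end{proof}

\begin{theorem}\label{thm:global}
Under Assumption~\ref{as:smooth}, for every $T\ge N$,
\[
\min_{1\le k\le T}\mu(\bx_k)\le D\lfloor T/N\rfloor^{-1/3}=\cO(T^{-1/3}).
\]
\end{theorem}

\begin{proof}
The first $T$ iterations contain at least $\lfloor T/N\rfloor$ successful ones. One of them has $r_j^3\le D^3/\lfloor T/N\rfloor$, and $\mu(\bu_{j+1})\le r_j$.
\end{proof}

\begin{remark}
For $T\ge N^2$ we have $\lfloor T/N\rfloor\ge T/(N+1)$, which gives the bound in the form $D((N+1)/T)^{1/3}$ used in \cite{GN}.
\end{remark}

\subsection{Local Convergence}

As in \cite{GN,ZWL}, we use the uniformized \KL{} property of \cite{BST}. It is one-sided, in that it says nothing about points below the reference level.

\begin{definition}\label{def:KL}
The function $f$ has the \KL{} property with parameter $\theta\in(0,1)$ if, for each compact set $\mathcal X$ on which $f$ equals a constant $\bar f$, there are $c,\epsilon>0$ such that
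\begin{equation}\label{KL}
(f(\bx)-\bar f)^{1-\theta}\le c\|\nabla f(\bx)\|\quad\text{whenever }\dist(\bx,\mathcal X)<\epsilon\text{ and }\bar f<f(\bx)<\bar f+\epsilon .
\end{equation}
\end{definition}

\begin{assumption}\label{as:KL}
The set $\mathcal L$ is bounded, and $f$ has the \KL{} property with parameter $\theta$.
\end{assumption}

Both assumptions are in force from now on. We write $A_j\lesssim A_j'$ if $A_j\le CA_j'$ for some constant $C$ and all large $j$. Let
\[
\bar f=\lim_{j\to\infty}f(\bu_j),\qquad e_j=f(\bu_j)-\bar f,\qquad \delta_j=e_j-e_{j+1}.
\]
If some $e_j$ vanishes, then by \eqref{three} the iterates stay at a second-order critical point from then on, and we say that the method \emph{terminates}. In the next three lemmas we suppose that it does not, so that $e_j>0$ for all $j$.

The accumulation points of $\{\bu_j\}$ form a non-empty compact set $\mathcal X$ on which $f=\bar f$, and $\dist(\bu_j,\mathcal X)\to0$. We use \eqref{KL} only for this set. Together with \eqref{three} it gives
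\begin{equation}\label{end}
e_{j+1}^{1-\theta}\lesssim\|\nabla f(\bu_{j+1})\|\lesssim r_j^2 .
\end{equation}
This controls the gap at the end of a step. The gap at its beginning is larger only by $\delta_j$, and the next lemma exploits this.

\begin{lemma}\label{lem:key}
Let $\omega=\min\{\theta,\frac13\}$ and $\nu=\frac32(1-\omega)\ge1$. Then $\{\bu_j\}$ converges to a second-order critical point $\xb$, and
\begin{equation}\label{key}
e_j^{\nu}\lesssim\delta_j,\qquad \|\bu_j-\xb\|\lesssim e_j^{\omega}.
\end{equation}
If $\theta\ge\frac13$, then also $\|\bu_j-\xb\|\lesssim r_j$.
\end{lemma}

\begin{proof}
For large $j$ we have $e_j\le1$. Then $\delta_j^\nu\le\delta_j$, and \eqref{end} and \eqref{three} give $e_{j+1}^\nu\lesssim r_j^3\lesssim\delta_j$. Therefore
\[
e_j^\nu=(e_{j+1}+\delta_j)^\nu\le2^\nu(e_{j+1}^\nu+\delta_j^\nu)\lesssim\delta_j .
\]
Equivalently, $\delta_j^{-2/3}\lesssim e_j^{\omega-1}$. By \eqref{three} and the concavity of $t^\omega$,
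\[
\|\bu_{j+1}-\bu_j\|\lesssim\delta_j^{1/3}\lesssim e_j^{\omega-1}\delta_j\le(e_j^\omega-e_{j+1}^\omega)/\omega .
\]
Summing proves convergence and the second bound in \eqref{key}. The limit is second-order critical because $\mu(\bu_{j+1})\le r_j\to0$. If $\theta\ge\frac13$, then $\nu=1$ and
$\|\bu_j-\xb\|\lesssim r_j+e_{j+1}^{1/3}\lesssim r_j$.
\end{proof}

The following condition and the two lemmas after it are needed only for the quadratic rate.

\begin{condition}\label{cond}
At least one of the following holds at the limit $\xb$:
\begin{enumerate}
\item[(a)] $f$ is three times differentiable at $\xb$;
\item[(b)] $\xb$ is a local minimizer of $f$;
\item[(c)] $|f(\bx)-\bar f|^{1-\theta}\le c\|\nabla f(\bx)\|$ for some $c$ and all $\bx$ near $\xb$.
\end{enumerate}
\end{condition}

For these two lemmas, translate so that $\xb=\bm0$ and $\bar f=0$, and put
\[
H=\nabla^2f(\bm0),\qquad K=\ker H,\qquad R(\bx)=f(\bx)-\tfrac12\bx^\top H\bx .
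\]
Since $e_0>0$, the origin is interior to $\mathcal F$. Hence $\nabla R(\bx)=\cO(\|\bx\|^2)$ and $\nabla^2R(\bx)=\cO(\|\bx\|)$ as $\bx\to\bm0$.

\begin{lemma}\label{lem:flat}
If $\theta>\frac13$ and Condition~\ref{cond} holds, then $R(\bp)=o(\|\bp\|^3)$ as $\bp\to\bm0$ in $K$.
\end{lemma}

\begin{proof}
On $K$ we have $f=R$ and $\nabla f=\nabla R$. So \eqref{KL} gives
\[
\max\{R(\bp),0\}=\cO(\|\bp\|^{2/(1-\theta)})=o(\|\bp\|^3).
\]
In case (a), the matching lower bound follows from the Taylor identity $R(\bp)+R(-\bp)=o(\|\bp\|^3)$. In case (b), $R(\bp)\ge0$. In case (c), the displayed estimate applies to $|R(\bp)|$.
\end{proof}

\begin{lemma}\label{lem:grad}
If $\theta>\frac13$ and Condition~\ref{cond} holds, then $r_j\lesssim\|\nabla f(\bu_j)\|$.
\end{lemma}

\begin{proof}
Suppose instead that $r_j>0$ and $\nabla f(\bu_j)=o(r_j)$ along a subsequence. Along it, write $\bu,\bs,r,\sigma$ for $\bu_j,\bs_{k_j},r_j,\sigma_{k_j}$. By Lemma~\ref{lem:key}, $\bu=\cO(r)$. The equation in Proposition~\ref{prop:opt} reads
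\[
-H(\bu+\bs)=\bw,\qquad\text{where}\quad \bw=\nabla R(\bu)+\nabla^2R(\bu)\bs+\tfrac12\sigma r\bs=\cO(r^2).
\]
Since $H\bu=\nabla f(\bu)-\nabla R(\bu)=o(r)$, we also have $H\bs=o(r)$. Thus both $\bu$ and $\bs$ lie within $o(r)$ of $K$. As $\bw$ is in the range of $H$, it is orthogonal to $K$, and so $\bw^\top\bs=o(r^3)$. In terms of $\psi_j(t)=R(\bu+t\bs)/r^3$, this says
\begin{equation}\label{contra}
\psi_j'(0)+\psi_j''(0)+\sigma/2\to0 .
\end{equation}

For fixed $t\in[-1,1]$, the point $\bu+t\bs$ has norm $\cO(r)$ and lies within $o(r)$ of $K$. Projecting it onto $K$ changes $R$ by $\cO(r^2)\,o(r)$, so $\psi_j(t)\to0$ by Lemma~\ref{lem:flat}. Moreover $\psi_j''$ is $\LH$-Lipschitz on $[-1,1]$ for large $j$. Subtracting and adding the Taylor expansions of $\psi_j(\pm t)$, as in Landau's inequality, gives for each fixed $t\in(0,1]$
\[
|\psi_j'(0)|\le\LH t^2/6+o(1),\qquad |\psi_j''(0)|\le\LH t/3+o(1).
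\]
Since $t$ is arbitrary, both derivatives tend to zero. This contradicts \eqref{contra}, because $\sigma\ge\sigma_{\min}$.
\end{proof}

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:smooth} and~\ref{as:KL}, the iterates of Algorithm~\ref{alg} converge to a second-order critical point $\xb$. If $\theta\in(\frac12,1)$, the method terminates. Otherwise there is $j_0$ such that
\[
\|\bx_{k_j+1}-\xb\|=\cO\big(E(j-j_0)\big),\qquad
\|\bx_{k+1}-\xb\|=\cO\Big(E\Big(\Big\lceil\frac{k-k_{j_0}}{N+1}\Big\rceil\Big)\Big),
\]
with $E$ as follows.
\begin{enumerate}
\item If $\theta\in(\frac13,\frac12]$, then $E(n)=\exp(-q^n)$. One can take $q=2$ under Condition~\ref{cond}, and $q=\frac{2}{3(1-\theta)}$ without it.
\item If $\theta=\frac13$, then $E(n)=\exp(-bn)$ for some $b>0$.
\item If $\theta\in(0,\frac13)$, then $E(n)=n^{-2\theta/(1-3\theta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
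All claims are clear if the method terminates, so suppose that it does not. Convergence is given by Lemma~\ref{lem:key}.

Let $\theta<\frac13$, so that $\nu-1=(1-3\theta)/2>0$. The convexity of $t^{1-\nu}$ and \eqref{key} give
\[
e_{j+1}^{1-\nu}-e_j^{1-\nu}\ge(\nu-1)e_j^{-\nu}\delta_j\gtrsim1 .
\]
Hence $e_j^{1-\nu}\gtrsim j$ and $\|\bu_j-\xb\|\lesssim e_j^\theta\lesssim j^{-2\theta/(1-3\theta)}$.

Let $\theta=\frac13$. Then \eqref{key} reads $e_j\lesssim e_j-e_{j+1}$. So $e_j$ decays geometrically, and $\|\bu_j-\xb\|\lesssim e_j^{1/3}$ gives the linear rate.

Let $\frac13<\theta\le\frac12$. By \eqref{three} and \eqref{end}, $r_{j+1}^3\lesssim e_{j+1}\lesssim r_j^{2/(1-\theta)}$. Under Condition~\ref{cond}, Lemma~\ref{lem:grad} and \eqref{end} give $r_{j+1}\lesssim r_j^2$. In either case $r_{j+1}\le Cr_j^q$ for large $j$, with the stated $q>1$. The numbers $t_j=C^{1/(q-1)}r_j$ then satisfy $t_{j+1}\le t_j^q$. Choosing $j_0$ large with $t_{j_0}\le\exp(-1)$, we obtain $\|\bu_j-\xb\|\lesssim r_j\lesssim\exp(-q^{j-j_0})$.

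Let $\theta>\frac12$. Put $\bg_j=\nabla f(\bu_j)\to\bm0$ and $t=1/(1+\kappa_{\mathrm H})$. For large $j$,
\[
m_{k_j}(\bs_{k_j})\le m_{k_j}(-t\bg_j)\le f(\bu_j)-t\|\bg_j\|^2/4 .
\]
Thus $e_j\ge\delta_j\gtrsim\|\bg_j\|^2\gtrsim e_j^{2(1-\theta)}$, which is impossible as $0<e_j\to0$. So the method terminates in this case.

Finally, $\bx_{k_j+1}=\bu_{j+1}$, and by Lemma~\ref{lem:count} we have $\bx_{k+1}=\bu_i$ for some $i\ge\lfloor(k+1)/N\rfloor$. For large $k$ this gives $i-j_0\ge\lceil(k-k_{j_0})/(N+1)\rceil$. Since $E$ is decreasing, both stated bounds follow.
\end{proof}

For $\theta\le\frac13$ and for $\theta>\frac12$, Theorem~\ref{thm:local} gives the rates of \cite{GN} with no additional hypothesis. For $\theta\in(\frac13,\frac12]$ we have $2\theta/(1-\theta)\le2$, so it gives them under Condition~\ref{cond}, with a strictly better order when $\theta<\frac12$. The next proposition, proved in the appendix, shows that the unconditional statement is false. It is not used in any proof above.

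\begin{proposition}\label{prop:counter}
There are a coercive function $f:\mathbb R^2\to\mathbb R$ and a run of Algorithm~\ref{alg} such that Assumptions~\ref{as:smooth} and~\ref{as:KL} hold with $\theta=\frac12$, every iteration has $\rho_k>\eta_2$, and
\[
\|\bx_k-\xb\|\asymp\varepsilon^{(7/4)^k}\quad\text{for some }\varepsilon\in(0,1).
\]
In particular, $\|\bx_{k_j+1}-\xb\|$ is not $\cO(\exp(-2^{j-j_0}))$ for any $j_0$.
\end{proposition}

\section{Conclusion and Future Works}

The local theory of ARCm reduces to two inequalities. The first, $e_j^\nu\lesssim e_j-e_{j+1}$, gives convergence and the sub-linear and linear rates. The second, $r_j\lesssim\|\nabla f(\bu_j)\|$, gives the quadratic rate. We have considered exact solutions of the subproblem only, and have not revisited the inexact variant in \cite[Section~3]{GN}. Lemma~\ref{lem:key} uses the algorithm only through \eqref{three}, so it applies to any inexact solver that preserves those estimates. It would be useful to find the weakest stopping rule under which Lemma~\ref{lem:grad} also remains valid.

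\appendix
\section{Some Technical Proofs}

\subsection{Proof for Proposition \ref{prop:counter}}

We first prescribe the iterates and then fit a function to them, in the manner of \cite{CGT10}. Take $\sigma_{\min}=2$, any admissible values of the other parameters, and $\beta_k=0$. Below, $\varepsilon>0$ is sufficiently small, and the constants in $\cO$ and $\asymp$ depend on neither $k$ nor $\varepsilon$.

\medskip\noindent\textbf{The iterates.} Define
\[
r_k=\varepsilon^{(7/4)^k},\quad \sigma_k=\max\{2,\gamma_3^k\sigma_0\},\quad \lambda_k=\frac{\sigma_kr_k}{2},\quad
\xi_0=r_0^{4/3},\quad \xi_{k+1}=\frac{\lambda_k\xi_k}{1+\lambda_k}.
\]
Since $r_{k+1}^{4/3}=r_k\cdot r_k^{4/3}$, we have
\[
\frac{\xi_k}{r_k^{4/3}}=\prod_{i<k}\frac{\sigma_i}{2(1+\lambda_i)}\asymp1,
\]
because $\sigma_i=2$ eventually and $\sum_i\lambda_i=\cO(\varepsilon)$. Put
\[
w_k=\sqrt{r_k^2-(\xi_k-\xi_{k+1})^2},\qquad \zeta_k=\sum_{i\ge k}w_i,\qquad \bx_k=(\xi_k,\zeta_k).
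\]
Then $w_k\asymp\zeta_k\asymp\|\bx_k\|\asymp r_k$ and $\|\bx_{k+1}-\bx_k\|=r_k$. In particular $\bx_k\to\bm0$ at the stated rate.

\medskip\noindent\textbf{The function.} Let $\chi(t)=-(1-t^2)_+^5$, where $t_+=\max\{t,0\}$. Then $\chi'(\frac13)>0$ and $\chi''(\frac13)=0$. The only critical point of $\chi$ in $(-1,1)$ is $0$, and it is non-degenerate. Define $f(\xi,\zeta)=\frac12\xi^2+h(\zeta)$, where
\[
h(\zeta)=\sum_{k\ge0}\frac{\lambda_kw_k\zeta_k}{2\chi'(1/3)}\,\chi\Big(\frac{2\zeta}{\zeta_k}-\frac53\Big)+(|\zeta|-1)_+^4\,(|\zeta|-2).
\]
The $k$-th summand is supported on $[\zeta_k/3,4\zeta_k/3]$, and these intervals are disjoint subsets of $(0,1)$. Its derivatives of order $i\le3$ are $\cO(r_k^{3-i})$. So the series converges in $C^2$, and its partial sums have uniformly bounded third derivatives. Hence $\nabla^2f$ is locally Lipschitz. As $f$ is coercive, its level sets are bounded and Assumption~\ref{as:smooth} holds with $\mathcal F$ a large ball. By construction,
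\[
h\le0\ \text{ on }[-2,2],\qquad h(\zeta_k)=\cO(r_k^3),\qquad h'(\zeta_k)=\lambda_kw_k,\qquad h''(\zeta_k)=0 .
\]

\medskip\noindent\textbf{The \KL{} property.} By compactness, it suffices to show that each point $\hat{\bx}$ has a neighborhood on which $f-f(\hat{\bx})\le C\|\nabla f\|^2$ for some $C$. This is immediate if $\nabla f(\hat{\bx})\neq\bm0$, and it follows from Taylor's formula at a non-degenerate critical point. The critical points of $h$ with $h\ne0$ are the points $5\zeta_k/6$ and $\pm9/5$, and all of them are non-degenerate. Every other critical point of $f$ has $\xi=0$, $|\zeta|\le1$ and $f=0$. Near such a point $h\le0$, and so $f\le\frac12\xi^2\le\frac12\|\nabla f\|^2$.

\medskip\noindent\textbf{The run.} At $\bx_k$ the gradient is $(\xi_k,\lambda_kw_k)$ and the Hessian is $\operatorname{diag}(1,0)$, so $m_k$ is strictly convex. The vector
\[
\bs_k=\bx_{k+1}-\bx_k=\Big(-\frac{\xi_k}{1+\lambda_k},\,-w_k\Big)
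\]
has norm $r_k$ and solves $(\nabla^2f(\bx_k)+\lambda_kI)\bs_k=-\nabla f(\bx_k)$. It is therefore the unique minimizer of $m_k$. The actual and the predicted decrease are both of the form
\[
\tfrac12(\xi_k^2-\xi_{k+1}^2)+\cO(r_k^3),\qquad\text{where}\quad \xi_k^2-\xi_{k+1}^2\asymp r_k^{8/3}.
\]
Thus $\rho_k=1+\cO(\varepsilon^{1/3})>\eta_2$, and by induction Algorithm~\ref{alg} generates exactly these $\bx_k$ and $\sigma_k$. \qed

\medskip
In this example $\|\nabla f(\bx_k)\|\asymp r_k^{4/3}$, while every critical point is at distance at least $\zeta_k/6\asymp r_k$ from $\bx_k$. The step of \cite{GN} that fails is therefore the error bound $\|\bx_{k_j+1}-\xb\|\le\kappa\|\nabla f(\bx_{k_j+1})\|^{\theta/(1-\theta)}$.

\end{document}
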